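# The Shtarkov Complexity under the Worst Loss: Population Leakage, $L_1$ Chaining and Optimal Rates for Learning without Overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grünwald and Mehta assign a Shtarkov complexity to an estimator and a loss. We ask what becomes of it when the loss is chosen adversarially, after the estimator has been fixed. The worst-case complexity turns out to be the maximal leakage from the data-generating *distribution* to the estimate, and it characterizes post hoc generalization with exponential tails. Our first main result bounds it, for a multiscale Gibbs estimator, in terms of $L_1$ entropy. Our second main result is a matching lower bound for all estimators. For classes with entropy exponent $p\neq1$, the optimal rate for learning with post hoc generalization is then $n^{-1/\max\{2,1+p\}}$. Large classes of classifiers therefore keep their optimal rates, which neither differential privacy nor description length can certify. For real-valued classes the rate $n^{-1/2}$ is lost beyond $p=1$, well before the Donsker threshold $p=2$.

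## 1. Introduction

The complexity of Grünwald and Mehta (2019), henceforth GM, is bounded both by PAC-Bayesian information complexity and by Rademacher complexity. These two bounds differ in kind. The information term does not mention the loss, so it also protects any statistic that an analyst devises after seeing the estimate. The Rademacher term protects one loss only, but it is the one that gives optimal rates for large classes. This leads to three questions:

- **(A)** What is the largest GM complexity that a given estimator has under any bounded loss?
- **(B)** How small can this quantity be for an accurate estimator?
- **(C)** Which optimal rates survive when the estimator must generalize for every loss?

**Problem A: Complexity and leakage.** By Theorem 2, the worst-case complexity is, up to normalization, the minimax log-loss regret of the *sampling distributions of the estimator*, as the population ranges over a neighborhood of the true one. Equivalently, it is the maximal leakage about the population. Earlier leakage bounds (Esposito et al., 2021) use the larger leakage about the sample.

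**Problem B: The least complexity of an accurate estimator.** Suppose the $L_1$ entropy at scale $u$ is of order $u^{-p}$. Under a standard richness condition, the least worst-case complexity at learning rate $\eta$ that is compatible with excess risk $\alpha$ has order

$$
K_p(\alpha,\eta):=\begin{cases}\alpha^{-p}\max\{\alpha,\eta\}^{p-1},&p<1,\\ \alpha^{-p},&p>1.\end{cases}
$$

This is Corollary 9. There are no logarithmic gaps, and increasing the sample size does not help.

**Problem C: Optimal rates.** Theorem 10 gives the last column of the following table. The last two columns concern the larger of the excess risk and the post hoc generalization error.

| Class | ERM, one loss | Description length | Optimal, every loss |
|---|---|---|---|
| Smooth decision boundaries, $p<1$ | $n^{-1/2}$ | $n^{-1/(2+p)}$ | $n^{-1/2}$ |
| Hölder functions, $p<1$ | $n^{-1/2}$ | $n^{-1/(2+p)}$ | $n^{-1/2}$ |
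| Hölder functions, $1<p<2$ | $n^{-1/2}$ | $n^{-1/(2+p)}$ | $n^{-1/(1+p)}$ |

GM's exponent $\rho$ equals $p$ for classifiers and $p/2$ for real-valued classes. Their classification rates, including the fast ones under Bernstein conditions, are thus attainable with a complexity that is small for every loss. For real-valued classes with $1/2<\rho<1$, an estimator that matches their rate $n^{-1/2}$ can be forced to overfit by order $n^{\rho-1}$.

**Scope and Limitations.** Losses are bounded, excess risks are in expectation, and the case $p=1$ is excluded. Our main estimator needs a known metric that dominates the $L_1(P)$ distance. Theorem 6 removes this requirement for classes of polynomial empirical entropy and small $\eta$, at a logarithmic cost when $p<1$. We make no claim of computational efficiency.

**Contents.** Section 2 defines and identifies the complexity. Sections 3 and 4 contain the upper and lower bounds, Section 5 their consequences, and Section 6 the comparison with earlier work. The longer proofs are in the appendix.

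## 2. The Worst-Case Complexity

### 2.1 Preliminaries

The sample $Z^n$ is i.i.d. from $P$ and has empirical measure $P_n$. We write $Ph=\int h\,dP$. Each predictor $f$ has a loss $\ell_f:\mathcal Z\to[0,1]$. An estimator $\hat f$ may be randomized and may take values outside the model $\mathcal F$. Expectations include its internal randomness, and all suprema and selections are assumed measurable. We call $\hat f$ *$\alpha$-accurate* at $P$ if
$$\mathsf E\,P\ell_{\hat f}\le\inf_{f\in\mathcal F}P\ell_f+\alpha .$$

A *test* is any measurable map $(f,z)\mapsto\phi_f(z)\in[0,1]$. Its *gap* is $G_\phi:=P\phi_{\hat f}-P_n\phi_{\hat f}$. The estimator *$(\varepsilon,\delta)$-generalizes post hoc* at $P$ if $\Pr(G_\phi>\varepsilon)\le\delta$ for every test. This is the one-sided form of the notion of Cummings et al. (2016) and Nissim et al. (2018). The other side follows by considering $1-\phi$.

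Constants hidden in $\lesssim$ and $\asymp$ may depend on the constants in the entropy and regularity assumptions. They never depend on $n,\alpha,\eta$ or $P$.

### 2.2 The Complexity and Its Minimax Regret Interpretation

Following GM, we turn each $\phi_f$ into a density with respect to $P$:
$$q_{f,\eta}:=\frac{e^{-\eta\phi_f}}{Pe^{-\eta\phi_f}} .$$

**Definition 1.** For $\eta>0$, let
$$
S_\eta(\hat f,\phi):=\mathsf E\prod_{i=1}^nq_{\hat f,\eta}(Z_i),\qquad 
\mathrm{comp}^*_\eta(\hat f,P):=\frac1\eta\log\sup_\phi S_\eta(\hat f,\phi).
$$

For a deterministic estimator, $S_\eta$ is the Shtarkov integral of GM when $\phi$ is their excess loss plus $1/2$. For a randomized estimator, Jensen's inequality shows that it bounds their integral with luckiness function $1$.

Let $\mathcal B_\eta(P)$ consist of all distributions $Q$ with $dQ/dP\propto e^{-\eta\psi}$ for some $\psi:\mathcal Z\to[0,1]$.

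**Theorem 2.** For every estimator,
$$
\eta\,\mathrm{comp}^*_\eta(\hat f,P)=\log\sup\sum_k\Pr_{Z^n\sim Q_k^n}(\hat f\in E_k),
$$
where the supremum is over finite measurable partitions $(E_k)$ of the output space and over $Q_k\in\mathcal B_\eta(P)$.

*Proof.* Suppose $\phi_f=\psi_k$ for all $f\in E_k$. A change of measure gives $S_\eta(\hat f,\phi)=\sum_k\Pr_{Q_k^n}(\hat f\in E_k)$ with $dQ_k/dP\propto e^{-\eta\psi_k}$. It remains to approximate a general test by tests of this form.

Let $\nu$ be the sum of the laws of $(\hat f,Z_1),\dots,(\hat f,Z_n)$ and $(\hat f,Z')$, where $Z'\sim P$ is independent. Every test is an $L_1(\nu)$ limit of tests that are constant on the cells of a finite grid of measurable rectangles. Along such a sequence, $\phi_{\hat f}(Z_i)$ and $Pe^{-\eta\phi_{\hat f}}$ converge in probability. Bounded convergence finishes the proof. ∎

For a countable output space, the right-hand side is
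$$\log\sum_f\ \sup_{Q\in\mathcal B_\eta(P)}\Pr_{Q^n}(\hat f=f).$$
This is Shtarkov's (1987) minimax regret for encoding the estimate. It is also the maximal leakage (Issa et al., 2020) of the channel $Q\mapsto\hat f$.

**Corollary 3.**

(i) For every test, $\mathsf E\,G_\phi\le \mathrm{comp}^*_\eta/n+\eta/8$, and for all $t\ge0$,
$$\Pr\Big(G_\phi>\frac{\mathrm{comp}^*_\eta}{n}+\frac\eta8+\frac t{n\eta}\Big)\le e^{-t}.$$

(ii) Conversely, suppose $\Pr(G_\phi>\varepsilon+t/(2n\eta))\le e^{-t}$ for all tests and all $t\geq 0$. Then $\mathrm{comp}^*_\eta/n\le\varepsilon+\log 2/(n\eta)$.

*Proof.* Hoeffding's lemma and Jensen's inequality give
$$\eta nG_\phi-n\eta^2/8\le\log\prod_iq_{\hat f,\eta}(Z_i)\le\eta nG_\phi .$$
For (i), combine the left inequality with Jensen's and Markov's inequalities. For (ii), the hypothesis gives $\mathsf Ee^{\eta n(G_\phi-\varepsilon)}\le2$, and the right inequality applies. ∎

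## 3. First Main Result: Bounding the Complexity in Terms of $L_1$ Entropy

### 3.1 A Multiscale Gibbs Estimator

Let $\mathcal T$ be a finite set of predictors. Let $\mathcal A_0=\{\mathcal T\},\mathcal A_1,\dots,\mathcal A_J$ be successively finer partitions, ending in singletons. We regard their cells as the nodes of a tree. Fix $\lambda_1,\dots,\lambda_J>0$.

At a leaf, put $V(\{f\})=\sum_i\ell_f(z_i)$. At a node $a\in\mathcal A_{k-1}$ with children $a'\in\mathcal A_k$, put
$$
V(a):=-\frac1{\lambda_k}\log\sum_{a'}e^{-\lambda_kV(a')},\qquad \pi(a'\mid a):=e^{\lambda_k(V(a)-V(a'))}.
$$
The estimator walks down from the root with transition probabilities $\pi$ and outputs the leaf it reaches.

**Lemma 4.** Suppose that $\sum_k\lambda_k\le1$, and that $P|\ell_f-\ell_g|\le\delta_k$ whenever $f$ and $g$ share a cell of $\mathcal A_k$. Then
$$
\mathsf E[P_n\ell_{\hat f}\mid Z^n]\le\min_{f\in\mathcal T}P_n\ell_f+\sum_{k=1}^J\frac{\log|\mathcal A_k|}{n\lambda_k},\tag{1}
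$$
and for every $\eta\in(0,1]$,
$$
\mathrm{comp}^*_\eta(\hat f,P)\le e^3\sum_{k=1}^J\lambda_k\big(5n\delta_{k-1}+3\log|\mathcal T|+1\big).\tag{2}
$$

A differential privacy analysis would charge $n\lambda_k$ for level $k$. In (2), this charge is multiplied by an $L_1(P)$ diameter. Also, $\log|\mathcal T|$ is not divided by $\eta$, as it would be in a description-length bound.

### 3.2 Classes of Polynomial Entropy

Let $\Delta\le1$ be a known pseudometric on $\mathcal F$ whose covering numbers satisfy
$$
\log\mathcal N(\mathcal F,\Delta,u)\le(A/u)^p,\qquad 0<u\le1.\tag{3}
$$
Let $\mathcal P_\Delta$ be the set of distributions with $P|\ell_f-\ell_g|\le\Delta(f,g)$ for all $f,g\in\mathcal F$. If $\Delta$ is the supremum distance between losses, $\mathcal P_\Delta$ contains every distribution. If $\Delta$ is the probability of disagreement between classifiers under a known marginal, it allows every conditional distribution of the labels.

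**Theorem 5.** Assume (3) with $p\ne1$. Let $\alpha,\eta\in(0,1]$ and suppose $n\alpha\ge K:=K_p(\alpha,\eta)$. There is an estimator with values in a fixed set $\mathcal T\subseteq\mathcal F$, with $\log|\mathcal T|\lesssim\alpha^{-p}$, such that for all $P\in\mathcal P_\Delta$,
$$
\mathrm{comp}^*_\eta(\hat f,P)\lesssim K,\qquad \mathsf E\,P_n\ell_{\hat f}-\inf_{f\in\mathcal F}P\ell_f\lesssim\alpha .
$$
If $p>1$ or $\eta\le\alpha$, then the complexity is $O(K)$ at all learning rates in $(0,1]$ simultaneously, and the estimator is $O(\alpha)$-accurate.

For $p<1$ and $\eta\ge n^{-1/2}$, solving $n\alpha=K$ gives
$$
\alpha=K/n=n^{-\frac1{1+p}}\,\eta^{-\frac{1-p}{1+p}} .
$$
This is the order that GM obtain for one loss and for classifiers with bracketing exponent $p$. Here it holds for all losses, and bracketing is not needed.

When no suitable $\Delta$ is known, part of the sample can supply one. We use the empirical entropy condition of GM, stated for the loss class. For every empirical measure $Q$ and every $u\in(0,1]$,
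$$
\log\mathcal N(\{\ell_f:f\in\mathcal F\},L_2(Q),u)\le(A/u)^p .\tag{4}
$$

**Theorem 6.** Assume (4) and let $\alpha\in(0,1]$. Put $m=\lceil\alpha^{-p}\rceil$ if $p>1$, and $m=\lceil\alpha^{-1}\log^2(e/\alpha)\rceil$ if $p<1$. If $n\alpha\ge2m$, there is an estimator that, at every $P$, is $O(\alpha)$-accurate and satisfies
$$\mathrm{comp}^*_\eta(\hat f,P)\lesssim m\qquad\text{for all }0<\eta\le c\alpha .$$
Here $c>0$ depends only on $A$ and $p$.

## 4. Second Main Result: Accuracy Forces Complexity

For the lower bounds, predictions and labels lie in $[0,1]$ and $\ell_f(x,y)=|y-f(x)|$. This includes classification with 0-1 loss. Fix a marginal distribution $\mu$ for $x$.

**Definition 7.** A *$(d,s)$-cube* is a family $\{f_0+\sum_{j\le d}\sigma_jb_j:\sigma\in\{\pm1\}^d\}$, where the functions $b_j\ge0$ have disjoint supports and $\mu b_j=s/d$. The pair $(\mathcal F,\Delta)$ is *$p$-regular* if:

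- condition (3) holds;
- $\mu|f-g|\le\Delta(f,g)$ for all $f,g\in\mathcal F$;
- for every $d\geq1$, $\mathcal F$ contains a $(d,s)$-cube with $c_0d^{-1/p}\le s\le c_1d^{-1/p}$, where $c_0,c_1>0$ are constants.

The classical entropy estimates and bump constructions give two examples, both with $\mu$ uniform on $[0,1]^D$. Hölder balls of smoothness $\varsigma$, with the supremum distance, have $p=D/\varsigma$. Classifiers whose boundary is the graph of such a function of $D-1$ coordinates, with the $L_1(\mu)$ distance, have $p=(D-1)/\varsigma$ (see Tsybakov, 2004).

**Theorem 8.** Let $\mathcal F$ contain a $(d,s)$-cube and let $0<\alpha\le s/8$. Suppose $\hat f$ is $\alpha$-accurate at every $P$ with marginal $\mu$. Then, whatever the sample size:

(i) For every $\eta>0$, with the supremum over those $P$,
$$\sup_P\mathrm{comp}^*_\eta(\hat f,P)\ge\frac{d}{32\max\{4\alpha/s,\eta\}} .$$

(ii) If $d\ge4096$, there are such a $P$ and a test $\phi$ with
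$$\Pr\Big(G_\phi\ge\frac{ds}{256\,n\alpha}-\frac1{\sqrt n}\Big)>\frac1{100}.$$

For cubes of classifiers, the proof uses only binary labels.

**Corollary 9.** Let $(\mathcal F,\Delta)$ be $p$-regular with $p\neq1$, and let $0<\alpha\le c_0/8$ and $0<\eta\le1$. Then
$$\inf_{n,\hat f}\ \sup_{P\in\mathcal P_\Delta}\mathrm{comp}^*_\eta(\hat f,P)\asymp K_p(\alpha,\eta),$$
where the infimum is over all sample sizes and all estimators that are $\alpha$-accurate on $\mathcal P_\Delta$.

*Proof.* For the upper bound, apply Theorem 5 with a small multiple of $\alpha$ and with $n$ large. The expected gap of $\ell$ is at most $\sqrt{\log|\mathcal T|/(2n)}$, so the estimator is $\alpha$-accurate.

For the lower bound, note that $\mathcal P_\Delta$ contains every $P$ with marginal $\mu$, so Theorem 8(i) applies. If $p>1$, take $d=\lfloor(c_0/(8\alpha))^p\rfloor$. If $p<1$, put $r=\min\{1,\alpha/\eta\}$ and take $d=\max\{1,\lfloor(c_0/(8r))^p\rfloor\}$. Then $d\gtrsim r^{-p}$ and $s\ge\min\{c_0,8r\}\ge8\alpha$. The bound is therefore at least a constant times $r^{1-p}/\alpha=K_p(\alpha,\eta)$. ∎

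## 5. Applications of $\mathrm{comp}^*$

### 5.1 Optimal Rates with Post Hoc Generalization

Given a family of distributions, let $\varepsilon_n$ be the infimum of those $\varepsilon$ for which some estimator is $\varepsilon$-accurate and $(\varepsilon,1/100)$-generalizes post hoc on the whole family.

**Theorem 10.** Let $n\geq2$.

(i) If $(\mathcal F,\Delta)$ is $p$-regular with $p\ne1$, then on $\mathcal P_\Delta$,
$$\varepsilon_n\asymp n^{-1/\max\{2,1+p\}}.$$
One estimator attaining this rate satisfies $\Pr\big(G_\phi>C\varepsilon_n+\sqrt{t/(2n)}\big)\le e^{-t}$ for all tests and all $0<t\le n/8$.

(ii) Under (4), on the family of all distributions, $\varepsilon_n\lesssim n^{-1/(1+p)}$ if $p>1$, and $\varepsilon_n\lesssim n^{-1/2}\log n$ if $p<1$.

(iii) Let $(\mathcal F,\Delta)$ be $p$-regular with $1<p<2$, and let $\hat f$ be $C'n^{-1/2}$-accurate on $\mathcal P_\Delta$. For all large $n$, there are a $P\in\mathcal P_\Delta$ and a test whose gap is at least $c'n^{p/2-1}$ with probability above $1/100$. Here $c'>0$ depends on $C'$ and the class.

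*Proof.* For the upper bound in (i), apply Theorem 5 with $\eta=\alpha=n^{-1/\max\{2,1+p\}}$. Then use Corollary 3(i) at learning rate $\min\{1,\sqrt{8t/n}\}$.

For the lower bound we may assume that $\varepsilon$ is small. Apply Theorem 8(ii) with $\alpha=\varepsilon$, taking $d=4096$ if $p<1$ and $d=\lfloor(c_0/(8\alpha))^p\rfloor$ if $p>1$. This gives $n\varepsilon+\sqrt n\gtrsim\varepsilon^{-\max\{1,p\}}$, and hence $n\gtrsim\varepsilon^{-1-\max\{1,p\}}$. The second choice of $d$, with $\alpha=C'n^{-1/2}$, gives (iii).

For (ii), apply Theorem 6 with $\alpha$ a large multiple of the stated rate; the claim is trivial if $\alpha>1$. Then use Corollary 3(i) with $\eta=c\alpha$, noting that $1/(n\alpha)\le\alpha$. ∎

### 5.2 Fast Rates under Bernstein Conditions

Let $f^*$ minimize the risk over $\mathcal F$, and put $R_f=\ell_f-\ell_{f^*}$.

**Corollary 11.** Assume (3) with $p<1$, and let $\beta\in[0,1]$ and $1\le B\le n$. Put
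$$\alpha=(B^{1-p}/n)^{1/(2-\beta+\beta p)},\qquad\eta=\alpha^{1-\beta}/B .$$
The estimator of Theorem 5 has $\mathrm{comp}^*_\eta/n\lesssim\alpha$ on $\mathcal P_\Delta$. It is $O(\alpha)$-accurate at each $P\in\mathcal P_\Delta$ that satisfies $PR_f^2\le B(PR_f)^\beta$ for all $f\in\mathcal F$.

*Proof.* Since $K_p(\alpha,\eta)\le\alpha^{-p}\eta^{p-1}=n\alpha$, Theorem 5 applies. Use the test $\phi_f=(1+R_f)/2$, Jensen's inequality in Definition 1, and the bound
$$\log Pe^{-\eta R_f/2}\le-\tfrac\eta2PR_f+\tfrac{\eta^2}4PR_f^2 .$$
With $x=\mathsf E\,PR_{\hat f}$, these give
$$
x\le\mathsf E\,P_nR_{\hat f}+\frac{2\,\mathrm{comp}^*_\eta}{n}+\frac{\eta B}2x^\beta\le C\alpha+\tfrac12\max\{\alpha,x\}.
$$
Hence $x\lesssim\alpha$. ∎

For classifiers, this is the minimax rate of Tsybakov (2004) that GM recover for ERM.

### 5.3 Comparison with Description Length and Privacy

The maximal leakage about the sample is
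$$\mathcal L:=\log\sup_{(E_k)}\sum_k\sup_{z^n}\Pr(\hat f\in E_k\mid z^n).$$
It is at most the description length of the output, and it certifies a gap of order $\sqrt{\mathcal L/n}$. Differential privacy with parameters of order $\epsilon$ certifies a gap of order $\epsilon$ (Bassily et al., 2016). It also implies that changing one observation moves the law of $\hat f$ by $O(\epsilon)$ in total variation.

**Proposition 12.** Let $\mathcal F$ be a $p$-regular class of classifiers. Let $\hat f$ be $\alpha$-accurate on $\mathcal P_\Delta$, with $\alpha\le c_0/8$. Then $\mathcal L\gtrsim\alpha^{-p}$. If changing one observation always moves the law of $\hat f$ by at most $\epsilon$ in total variation, then $n\epsilon\gtrsim\alpha^{-1-p}$.

*Proof.* Take a cube with $d=\lfloor(c_0/(8\alpha))^p\rfloor$, so that $8\alpha\le s\lesssim\alpha$. Theorems 2 and 8 give $\mathcal L\ge\sup_P\mathrm{comp}^*_1\ge d/32$.

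For the second claim, label the data noiselessly by a uniformly random vertex $\sigma$ of the cube. Each support has $\mu$-measure $2s/d$, so flipping $\sigma_j$ changes $2ns/d$ observations on average. Any $[-1,1]$-valued function $\hat\sigma_j$ of $\hat f$ therefore has $\mathsf E\,\sigma_j\hat\sigma_j\le2n\epsilon s/d$. With $\hat\sigma$ as in Appendix A.4, the average excess risk is at least
$$\frac sd\sum_j(1-\mathsf E\,\sigma_j\hat\sigma_j)\ge s(1-2n\epsilon s/d).$$
Hence $n\epsilon\ge d/(4s)\gtrsim\alpha^{-1-p}$. ∎

Both certificates thus need $n\gtrsim\alpha^{-2-p}$ to reach error $\alpha$. For $p<1$, Theorem 10 needs only $n\asymp\alpha^{-2}$.

## 6. Discussion and Future Work

Cummings et al. (2016) introduced post hoc generalization under the name robust generalization. Using sample compression, they showed that it is achievable for PAC-learnable classes. Description length, max-information (Dwork et al., 2015a), privacy and sample leakage give other sufficient conditions. Ligett and Shenfeld (2019) give a necessary and sufficient condition for adaptive generalization in terms of the posterior of a sample element. To our knowledge, neither the identity with population leakage nor the optimal rates for classes of polynomial entropy were known.

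The form of our estimator is not new. It is a nested softmax, closely related to the multilevel Gibbs posterior of Asadi and Abbe (2020) and to the chained exponential weights of Gaillard and Gerchinovitz (2015). Audibert and Bousquet (2007) combine chaining with PAC-Bayesian bounds. The guarantees in these works concern the loss whose geometry defines the chain. The contribution of Lemma 4 is that its bound holds for tests unrelated to that geometry.

Multiscale private mechanisms, such as that of Boedihardjo et al. (2024), exploit smallness in the supremum norm. Proposition 12 shows that privacy cannot give our $L_1$ result. The use of a pilot sample to build a cover in Theorem 6 comes from learning with public data (Alon et al., 2019).

Theorem 8 belongs to the family of fingerprinting arguments (Dwork et al., 2015b), and the test in part (ii) is a score statistic as in Cai et al. (2023). Such arguments have given lower bounds for post hoc query answering (Nissim et al., 2018) and for memorization in convex optimization (Attias et al., 2024). We use a finite shift of the prior, which gives the correct dependence on $\eta$.

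The exact order at $p=1$ remains open. So does the question whether the logarithm in Theorem 6 is needed when $p<1$.

## Glossary

| Symbol | Meaning |
|---|---|
| $G_\phi$ | Gap of a test, $P\phi_{\hat f}-P_n\phi_{\hat f}$ |
| $S_\eta(\hat f,\phi)$ | Shtarkov integral of $\hat f$ under the loss $\phi$ |
| $\mathrm{comp}^*_\eta$ | Worst-case complexity, $\eta^{-1}\log\sup_\phi S_\eta$ |
| $\mathcal B_\eta(P)$ | Tilts of $P$ with log-density of oscillation at most $\eta$ |
| $\mathcal P_\Delta$ | Distributions whose $L_1$ loss distance is dominated by $\Delta$ |
| $K_p(\alpha,\eta)$ | Order of the least complexity at accuracy $\alpha$ |

## Appendix A

### A.1 Proof of Lemma 4

Let $a_0,\dots,a_J$ be the path from the root to $f$. Then
$$V(a_J)=V(a_0)+\sum_k\frac1{\lambda_k}\log\frac1{\pi(a_k\mid a_{k-1})} .$$
The value of a node is at most the value of each of its children, so $V(a_0)\le n\min_fP_n\ell_f$. The expectation of the $k$th logarithm is a conditional entropy, which is at most $\log|\mathcal A_k|$. This proves (1). We prove (2) in three steps.

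**First step: the total effect of deleting observations.** Give observation $i$ a weight $w_i\in[0,1]$, so that the leaves have values $\sum_iw_i\ell_f(z_i)$. Write $\pi_w(g\mid a)$ for the probability of reaching leaf $g$ from node $a$. Induction from the leaves gives
$$\partial_{w_i}V(a)=\sum_g\pi_w(g\mid a)\ell_g(z_i)\in[0,1].$$
The logarithm of a level-$k$ transition probability therefore has derivative at most $\lambda_k$ in absolute value. Since $\sum_k\lambda_k\le1$, varying one weight changes each $\pi_w(g\mid a)$ by a factor of at most $e$. Moreover,
$$
|\partial_{w_i}\pi_w(f\mid a_0)|\le\pi_w(f\mid a_0)\sum_k\lambda_k\sum_{g,g'}\pi_w(g\mid a_{k-1})\,\pi_w(g'\mid a_k)\,|\ell_g(z_i)-\ell_{g'}(z_i)| .
$$

Let $\pi_f$ be the probability of output $f$ when all weights are $1$. Let $\pi_f^{-i}$ be this probability when $w_i$ alone is set to $0$. Define
$$D_k:=\max_{a\in\mathcal A_k}\max_{g,g'\in a}\sum_i|\ell_g(z_i)-\ell_{g'}(z_i)| .$$
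In the derivative bound, replace the three probabilities by their values at unit weights, which costs a factor $e^3$. Integrate over $w_i$ and sum over $i$. Since $g$ and $g'$ both lie in $a_{k-1}$,
$$
\sum_i|\pi_f-\pi_f^{-i}|\le e^3\,\pi_f\sum_k\lambda_kD_{k-1}.\tag{5}
$$

**Second step: differentiating the Shtarkov integral.** Fix a test. Let $\mathsf E_{f,t}$ denote expectation under an i.i.d. sample from $Q_{f,t}:=q_{f,t}P$. Then $S(t):=S_t(\hat f,\phi)=\sum_f\mathsf E_{f,t}\,\pi_f$ satisfies $S(0)=1$ and
$$
S'(t)=\sum_f\sum_i\mathsf E_{f,t}\big[\pi_f\,(Q_{f,t}\phi_f-\phi_f(Z_i))\big].
$$
The last factor is centered and bounded by $1$ in absolute value. Since $\pi_f^{-i}$ does not depend on $Z_i$, we may replace $\pi_f$ by $\pi_f-\pi_f^{-i}$. By (5),
$$
S'(t)\le e^3\sum_k\lambda_k\sum_f\mathsf E_{f,t}[\pi_fD_{k-1}].\tag{6}
$$

**Third step: controlling the empirical diameters.** Let $N=|\mathcal T|$ and $t\le1$, so that $q_{f,t}\le e$. The inequality $e^x\le1+(e-1)x$ on $[0,1]$ and a union bound over pairs give
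$$\mathsf E_{f,t}\,e^{D_k}\le N^2e^{5n\delta_k}.$$
Put $h_k=5n\delta_k+3\log N$. From $\pi_fD_k\le h_k\pi_f+e^{D_k-h_k}$ we obtain
$$\sum_f\mathsf E_{f,t}[\pi_fD_k]\le h_kS(t)+1 .$$
Thus (6) yields $S'\le\kappa\max\{S,1\}$, where $\kappa$ is the right-hand side of (2). Grönwall's inequality gives $S(\eta)\le e^{\kappa\eta}$. ∎

### A.2 Proof of Theorem 5

If $p<1$, put $r=u_*=\min\{1,\alpha/\eta\}$. If $p>1$, put $r=1$ and $u_*=\alpha$. In both cases
$$K=u_*^{1-p}/\alpha\ge\alpha^{-p}.$$
Let $u_k=r2^{-k}$, and let $J\ge1$ be least with $u_J\le\alpha$. Then $u_J\ge\alpha/2$.

Let $\mathcal T$ be a minimal $u_J$-net of $\mathcal F$. For $k<J$, let $\mathcal A_k$ be the common refinement, restricted to $\mathcal T$, of the Voronoi partitions of minimal nets at scales $u_0,\dots,u_k$. Let $\mathcal A_J$ consist of singletons. Cells of $\mathcal A_k$ have $\Delta$-diameter at most $2u_k$, and $\log|\mathcal A_k|\lesssim u_k^{-p}$. If $r=1$, then $\mathcal A_0$ has one cell, because $\Delta\le1$.

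The estimator selects a cell of $\mathcal A_0$ that contains an empirical risk minimizer over $\mathcal T$. Inside that cell it runs the multiscale estimator with
$$
\lambda_k=\frac{cK\omega_k}{nu_k},\qquad\omega_k=(u_k/u_*)^{(1-p)/2}.
$$
In both cases the geometric sum $\sum_k\omega_k$ is $O(1)$. Hence
$$\sum_k\lambda_k\le\frac{2cK}{n\alpha}\sum_k\omega_k\le1\tag{7}$$
for a sufficiently small constant $c$.

The $k$th term in (1) is at most a constant times $u_k^{1-p}/(K\omega_k)=\alpha\omega_k$. Also $\mathsf E\min_{\mathcal T}P_n\ell_f\le\inf_{\mathcal F}P\ell_f+\alpha$. This proves the bound on the empirical loss.

By (2), the multiscale estimator in any fixed cell has complexity at most a constant times $K\sum_k\omega_k+\alpha^{-p}$, which is $O(K)$. The probability of outputting $f$ is at most its probability under the estimator for its own cell. The Shtarkov integral is therefore at most the sum of the integrals for the cells, and
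$$
\mathrm{comp}^*_\eta\le\eta^{-1}\log|\mathcal A_0|+O(K).
$$
If $r<1$, the first term is $O(r^{-p}/\eta)=O(K)$.

If $r=1$, the first term vanishes and the bound holds at every learning rate in $(0,1]$. Letting the learning rate tend to $0$ in Corollary 3(i) gives $\mathsf E\,G_\ell\lesssim K/n\le\alpha$. This proves accuracy. ∎

### A.3 Proof of Theorem 6

Call the first $m$ observations $W_1,\dots,W_m$, and let $P_m$ be their empirical measure. Define
$$\xi:=\sup_{f,g\in\mathcal F}\big(P|\ell_f-\ell_g|-36\,P_m|\ell_f-\ell_g|\big)\ge0 .$$
The first two steps show that
$$
\log\mathsf Ee^{m\xi/6}\lesssim m\alpha .\tag{8}
$$

**First step: supremum-norm covers on $2m$ points.** We use Theorem 4.4 of Rudelson and Vershynin (2006) in the following weakened, fixed-scale form. There are absolute constants $c_2,C_2>0$ such that a subset of $[-1,1]^M$ with fat-shattering dimension $v$ at margin $c_2$ can be covered by $\exp(C_2v\log^2(eM/v))$ supremum-norm balls of radius $1/2$. One ball suffices if $v=0$.

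Suppose the loss class shatters $v$ points at margin $u$. By the Gilbert–Varshamov bound, it contains $e^{v/8}$ functions that are $u$-separated in the empirical $L_2$ distance on those points. So (4) gives $v\lesssim u^{-p}$.

Apply the covering theorem repeatedly, each time rescaling a ball and halving its radius. Let $N_\infty(u)$ be the largest supremum-norm covering number of the loss class on $2m$ points. Summing over dyadic scales gives, for each fixed $\vartheta\in(0,1)$,
$$
\log N_\infty(u)\lesssim\min\big\{u^{-p}\log^2(em),\ m^\vartheta u^{-p(1-\vartheta)}\big\}.\tag{9}
$$
The second bound uses $\log^2(ex)\le C_\vartheta x^\vartheta$ for $x\ge1$.

**Second step: symmetrization.** By Jensen's inequality, it suffices to prove (8) with $P$ replaced by the empirical measure of an independent copy $W'_1,\dots,W'_m$. Condition on the unordered pairs $\{W_i,W_i'\}$, so that only independent fair swaps remain random.

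Let $u_k=2^{-k}$, and let $J\ge1$ be least with $u_J\le\alpha$. For each $k\le J$, fix a $u_k/4$-cover of the loss class on the $2m$ points. For $h=|\ell_f-\ell_g|$, this cover gives an approximation $h_k$ with $|h-h_k|\le u_k/2$. The set $I_k=\{h_k>u_k\}$ ranges over at most $N_\infty(u_k/4)^2$ possibilities, and
$$\{h>3u_k/2\}\subseteq I_k\subseteq\{h>u_k/2\}.$$
Hence $\bar h:=\sum_{k=1}^Ju_k\mathbf 1_{I_k}$ satisfies $\bar h\le4h$ and $h\le3\bar h+3u_J/2$. It follows that
$$
\sum_i\big(h(W_i')-36h(W_i)\big)\le3\sum_ku_kX_k+\tfrac32mu_J,
$$
where $X_k:=\max_{I_k}\sum_i\big(\mathbf 1_{I_k}(W_i')-3\cdot\mathbf 1_{I_k}(W_i)\big)$.

Since $(e^{1/2}+e^{-3/2})/2<1$, a union bound gives $\mathsf Ee^{X_k/2}\le N_\infty(u_k/4)^2$. Hölder's inequality, with $\sum_ku_k\le1$, now yields
$$
\log\mathsf Ee^{m\xi/6}\le2\sum_ku_k\log N_\infty(u_k/4)+m\alpha/4 .
$$
If $p<1$, the first bound in (9) makes the sum $O(\log^2(em))=O(m\alpha)$. If $p>1$, choose $\vartheta$ with $p(1-\vartheta)>1$. The second bound then makes the sum $O(m^\vartheta\alpha^{1-p(1-\vartheta)})=O(m\alpha)$. This proves (8), and in particular $\mathsf E\xi\lesssim\alpha$.

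**Third step: the estimator.** Run the construction of Appendix A.2 on the remaining $n'=n-m$ observations, with
$$\Delta(f,g)=P_m|\ell_f-\ell_g|,\qquad r=1,\qquad K=K_p(\alpha,\alpha).$$
Condition (3) follows from (4), and $K\le m\le n'\alpha$.

Given the pilot sample, the level-$k$ cells have $L_1(P)$ diameter at most $72u_k+\xi$. By (2) and (7), the conditional complexity is at most $CK(1+\xi/\alpha)$ at every learning rate in $(0,1]$. Each pilot observation contributes a factor of at most $e^\eta$ to the Shtarkov integral. Therefore
$$
S_\eta(\hat f,\phi)\le e^{\eta m+C\eta K}\,\mathsf Ee^{C\eta K\xi/\alpha}.
$$
For $\eta\le c\alpha$ with $c$ small, the ratio $\chi:=6C\eta K/(m\alpha)$ is at most $1$. Jensen's inequality and (8) then bound the last expectation by $(\mathsf Ee^{m\xi/6})^\chi=e^{O(\eta K)}$. Thus $\mathrm{comp}^*_\eta\lesssim m$.

Finally, the net approximates every loss to within $36\alpha+\xi$ in $L_1(P)$. By (1) and Corollary 3(i), the conditional expected excess risk is at most a constant times
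$$\alpha+\xi+K(1+\xi/\alpha)/n' .$$
The expectation of this quantity is $O(\alpha)$. ∎

### A.4 Proof of Theorem 8

For $\theta\in\mathbb R^d$, define $P_\theta$ as follows. Draw $X\sim\mu$. If $b_j(X)>0$, draw a sign $\zeta$ with probability $e^{\theta_j\zeta}/(2\cosh\theta_j)$ and set $Y=f_0(X)+\zeta b_j(X)$. If all $b_j(X)$ vanish, set $Y=f_0(X)$.

Put $\tau=4\alpha/s\le1/2$, and draw $\theta$ from the density $\gamma$ of $N(0,\tau^2I_d)$. Expectations below include $\theta$.

**First step: accuracy forces correlation.** For a predictor $g$, let $\bar g_j$ be $g-f_0$ clipped pointwise to $[-b_j,b_j]$. Put $\sigma_j(g)=(d/s)\,\mu\bar g_j\in[-1,1]$. On the support of $b_j$ we have $|y-g|\ge b_j-\zeta\bar g_j$, so
$$P_\theta\ell_g\ge s-\frac sd\sum_j\sigma_j(g)\tanh\theta_j ,$$
with equality at the vertices of the cube. Writing $\hat\sigma=\sigma(\hat f)$, accuracy implies
$$\mathsf E\sum_j|\tanh\theta_j|\,(1-\hat\sigma_j\operatorname{sgn}\theta_j)\le d\tau/4 .$$
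Let $M=\langle\theta,\hat\sigma\rangle$. The inequality $|x|\le|\tanh x|+|x|^3/3$ and the Gaussian moments give
$$
\mathsf EM\ge d\tau\Big(\sqrt{2/\pi}\,\big(1-\tfrac43\tau^2\big)-\tfrac14\Big)\ge\frac{d\tau}4 .\tag{10}
$$

**Second step: moving the tilt to the prior.** For real $t$, let
$$\Gamma_t:=\prod_{i=1}^n\frac{dP_{\theta+t\hat\sigma}}{dP_\theta}(Z_i).$$
Write all sample densities with respect to $P_0^n$. Fix the sample and the output, and substitute $\theta'=\theta+t\hat\sigma$ in the integral over $\theta$. This shows that, for every measurable $F\ge0$,
$$
\mathsf E\big[\Gamma_tF(\theta,\hat\sigma)\big]=\mathsf E\Big[\frac{\gamma(\theta-t\hat\sigma)}{\gamma(\theta)}F(\theta-t\hat\sigma,\hat\sigma)\Big].\tag{11}
$$
Since $\|\hat\sigma\|_2^2\le d$, we also have
$$
\frac{\gamma(\theta-t\hat\sigma)}{\gamma(\theta)}\ge\exp\Big(\frac{tM}{\tau^2}-\frac{t^2d}{2\tau^2}\Big).\tag{12}
$$

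**Third step: proof of (i).** Take $t=\min\{\eta,\tau\}/4$. The logarithm of $dP_{\theta+t\sigma(g)}/dP_\theta$ lies in $[-2t,2t]$, an interval of length at most $\eta$. For each $\theta$, this density is therefore $q_{g,\eta}$ for some test. By (11) with $F=1$, then (12), Jensen's inequality and (10),
$$
\sup_\theta e^{\eta\,\mathrm{comp}^*_\eta(\hat f,P_\theta)}\ge\mathsf E\,\Gamma_t\ge\exp\Big(\frac{td}{4\tau}-\frac{t^2d}{2\tau^2}\Big)\ge\exp\Big(\frac{td}{8\tau}\Big).
$$
Taking logarithms and dividing by $\eta$ gives (i).

**Fourth step: proof of (ii).** On the support of $b_j$, define
$$\phi_g(x,y)=\tfrac12-\tfrac14\sigma_j(g)(\zeta-\tanh\theta_j),$$
and put $\phi_g=1/2$ elsewhere. For each $\theta$, this is a test with $P_\theta\phi_g=1/2$. Let $T=4nG_\phi$. Because $(\log\cosh)''\le1$,
$$\log\Gamma_{-t}\ge-tT-nt^2/2 .$$
Applying (11) at $-t$, with $F=\gamma(\theta-t\hat\sigma)/\gamma(\theta)$, gives $\mathsf E[\Gamma_{-t}F]=1$. Together with (12), this yields
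$$
\mathsf E\exp\big(t(M/\tau^2-T)\big)\le\exp\big(t^2(n+d/\tau^2)/2\big)\qquad\text{for all }t>0 .
$$
So, except with probability $e^{-8}$,
$$T\ge M/\tau^2-4\sqrt n-4\sqrt d/\tau .$$

Next, $\mathsf EM^2\le\mathsf E\|\theta\|_1^2\le d^2\tau^2$. By (10) and Cauchy–Schwarz, $M\ge d\tau/8$ with probability at least $1/64$. If $d\ge4096$, it follows that
$$T\ge\frac d{16\tau}-4\sqrt n$$
with probability at least $1/64-e^{-8}>1/100$. The conditional probability of this event therefore exceeds $1/100$ for some fixed $\theta$. Dividing by $4n$ and substituting $\tau=4\alpha/s$ proves (ii). ∎
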